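# Network Regression and Supervised Centrality Estimation Beyond the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Yang, Chen, Zhu, Shen and Zhao regress an outcome on the hub and authority centralities of a noisy low-rank network. They state a normal limit for their estimator, SuperCENT, when the noise-to-signal ratio $\kappa$ of the network tends to zero. We remove this restriction. For a generic network of fixed rank and an arbitrarily large constant $\kappa$, one Newton step on an adjusted objective estimates the network effect at rate $n^{-1/2}$, with a normal limit and the smallest possible asymptotic variance. It also attains the exact minimax risk for the centralities. This holds even when the observed singular vectors are asymptotically orthogonal to the true ones. For rank one we allow $\kappa\to\infty$ and show that the boundary for consistency is $\kappa\asymp\sqrt n$. We also show that the centered limit stated for SuperCENT fails when $n^{-1/2}\ll\kappa\ll1$, and give an estimator that restores it.

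*Keywords:* Hub centrality, Authority centrality, Network effect, Integrated likelihood, Efficiency

## 1 Introduction

The position of a firm, a country or a person in a network is a common explanatory variable in empirical work. Position is usually measured by a centrality, which must be computed from a network recorded with error. This raises two goals:

- (G1) recover the centralities;
- (G2) estimate their effect on an outcome, with valid confidence intervals.

The two-stage procedure takes the leading singular vectors of the observed network and uses them in least squares. Cai et al. (2021) proposed SuperCENT, which fits the network and the regression jointly. Their main result, Theorem 1, gives centered Gaussian expansions for the estimated centralities and coefficients, provided that the noise-to-signal ratio $\kappa$ tends to zero.

Under that assumption the network alone already gives consistent centralities. Supervision should matter most when it does not. In a rank-one network with $\kappa\ge1$, for example, the observed singular vectors are asymptotically orthogonal to the centralities (Benaych-Georges and Nadakuditi, 2012).

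We make three contributions. First, we solve (G1) and (G2) optimally when $\kappa$ is a constant of any size (Theorem 1). The coefficient estimator is asymptotically normal and efficient, although the centralities cannot be estimated consistently. For rank at least two this requires the parameter to avoid a null set. The rate $n^{-1/2}$ holds without that requirement (Proposition 2).

Second, we revisit $\kappa\to0$. With its recommended tuning, SuperCENT has a bias of order $\kappa$, which contradicts the stated limit once $\sqrt n\kappa\to\infty$ (Proposition 3). A cross-fitted estimator has a centered expansion for every sequence $\kappa\to0$ (Theorem 2).

Third, we find where estimation breaks down. For rank one and $\kappa\to\infty$, we obtain a normal limit at the minimax rate $\kappa/\sqrt n$. No estimator is uniformly consistent when $\kappa\gtrsim\sqrt n$ (Theorem 3).

These results touch three strands of literature. The first is regression on estimated network features. Y. Cai (2022) finds asymptotic bias in centrality regressions on sparse networks and, for eigenvector centrality, widens the intervals by a bound on the bias. Le and Li (2022) and Zhang, Ye and Huang (2026) obtain normal limits in regimes where the latent regressors are consistently estimable. To our knowledge, no earlier result gives inference in the present model beyond the spectral threshold.

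The second strand is low-rank matrix estimation. It is known that side information can remove the spectral threshold. Our equation (5) is the Gaussian case of the Bayesian fixed-point equations of Miolane (2017), Reeves (2020) and Rossetti and Reeves (2023), and we do not claim it as new. Those works take the prior and the signal strengths as known. Here the centralities are deterministic, and the unknown coefficients are the object of inference. Theorem 2 uses the debiasing idea of Koltchinskii and Xia (2016) and Gaussian data splitting (Rasines and Young, 2023).

The third strand is the incidental parameter problem. We integrate the nuisance parameter over a rotation group, as Chamberlain and Moreira (2009) do for panel data. The resulting adjustment resembles that of Cox and Reid (1987). Our main technical step computes the normalized score of the integrated likelihood to accuracy $O_P(1/n)$, at noise levels where the nuisance parameter cannot be recovered.

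Section 2 sets up the model, Section 3 defines the estimators, Section 4 states their properties, and Section 5 concludes. All proofs are in the Supplement.

## 2 The unified framework

### 2.1 Set-up

We observe $A\in\mathbb R^{n\times n}$, a fixed design $X\in\mathbb R^{n\times p}$ with $p$ fixed, and $y\in\mathbb R^n$. The model of Cai et al. (2021) is
$$A=\sum_{l=1}^r d_lu_lv_l^\top+E,\qquad y=X\beta_x+u\beta_u+v\beta_v+\epsilon .$$
Here $d_1>d_2\ge\dots\ge d_r\ge0$, with $d_2=0$ if $r=1$. The matrices $U=(u_l)$ and $V=(v_l)$ each have orthogonal columns of length $\sqrt n$. The hub and authority centralities are $u=u_1$ and $v=v_1$. The entries of $E$ and $\epsilon$ have variances $\sigma_a^2$ and $\sigma^2$. Put
$$\beta=(\beta_x^\top,\beta_u,\beta_v)^\top,\qquad \kappa=\frac{\sigma_a^2}{n(d_1-d_2)^2}.$$
Each pair $(u_l,v_l)$ is identified up to a common sign. As in that paper, estimates are compared with the truth after aligning signs.

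### 2.2 Reduction to finitely many parameters

After reparametrizing $\beta_x$ and rotating the node coordinates, we may assume $\bar X:=X/\sqrt n=(I_p,0)^\top$. Define
$$\theta_l=\frac{d_l\sqrt n}{\sigma_a},\quad F=\frac{(U,V)}{\sqrt n},\quad D=\begin{pmatrix}0&\operatorname{diag}(\theta_l)\\0&0\end{pmatrix},\quad \gamma=\beta_ue_1+\beta_ve_{r+1}\in\mathbb R^{2r}.$$
With $Y=A/(\sigma_a\sqrt n)$ and $z=y/\sqrt n$, the model becomes
$$Y=S+W,\qquad S=FDF^\top,\qquad z=\bar X\beta_x+F\gamma+\sigma g, \tag{1}$$
where the entries of $W$ and $g$ have variance $1/n$. Write $a=u/\sqrt n$, $b=v/\sqrt n$ and $\tilde X=(\bar X,a,b)$.

Subscripts 1 and 2 on $Y,W,z,g$ denote the first $p$ and the last $n-p$ coordinates. Split $F$ in the same way into a top block $\Gamma$ and a bottom block $H$. The parameter
$$\psi=(\beta,\sigma,\theta_1,\dots,\theta_r,\Gamma,U^\top V/n)$$
determines $G=F^\top F$ and $\Sigma=H^\top H=G-\Gamma^\top\Gamma$. The remaining unknown is the position of $H$ in $\mathcal H_\psi=\{H:H^\top H=\Sigma\}$.

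We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and set
$$\mathcal T(\Lambda)=D\Lambda D^\top+D^\top\Lambda D,\qquad K_\psi=\Sigma^{-1}+\mathcal T(G).$$

## 3 Methodology

If $\sigma_a$ is unknown, replace it by $\|A\|_F/n$, except where stated otherwise.

### 3.1 A pilot estimator

The pilot sends the covariates and the response along walks in the network. Let $Y^{(1)}=Y$ and $Y^{(2)}=Y^\top$. For a word $w=s_1\cdots s_k$ in the letters $\{1,2\}$, let $w(Y)=Y^{(s_1)}\cdots Y^{(s_k)}$. Define $P_\emptyset=I$ and
$$P_{sw}(Y)=Y^{(s)}P_w(Y)-\mathbf 1\{w=\bar sw'\}P_{w'}(Y),\qquad \bar s=3-s. \tag{2}$$
These are the Wick polynomials of free probability, an analogue of non-backtracking walks. With $Z=(\bar X,z)$ and $Z_0=\mathbb EZ$, put
$$\hat\mu_w=Z^\top P_w(Y)Z,\qquad \mu_w(\psi)=Z_0^\top w(S)Z_0+\mathbf 1\{w=\emptyset\}\sigma^2e_{p+1}e_{p+1}^\top .$$
Each $\mu_w$ is a polynomial in $\psi$. The pilot $\check\psi$ minimizes $\max_{|w|\le12r}\|\hat\mu_w-\mu_w(\psi)\|$ over the parameter set $\Psi$ of Assumption 2 below. Ties are broken using only the $\hat\mu_w$.

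### 3.2 Adjusted SuperCENT

On $\mathcal H_\psi$ the log-likelihood is, up to a constant, $n$ times
$$\mathcal E(\psi,H)=\langle Y,FDF^\top\rangle-\tfrac12\|D\|_F^2-\log\sigma-\frac{\|z-\bar X\beta_x-F\gamma\|^2}{2\sigma^2}.$$
For $r=1$ and known $\sigma$, maximizing $\mathcal E$ is SuperCENT with its recommended tuning parameter $\lambda_0=n\sigma^2/\sigma_a^2$.

Introduce a symmetric $2r\times2r$ multiplier $K$ for the constraint $H^\top H=\Sigma$. Then $\nabla_H\mathcal E-HK=h-\mathcal AH$, where
$$\begin{aligned}h&=Y_{21}\Gamma D^\top+Y_{12}^\top\Gamma D+z_2\gamma^\top/\sigma^2,\\ \mathcal AH&=H(K+\gamma\gamma^\top/\sigma^2)-Y_{22}HD^\top-Y_{22}^\top HD.\end{aligned} \tag{3}$$
The operator $\mathcal A$ is symmetric but need not be positive. Let $M(\psi,K)=\mathcal A^{-1}h$. The adjusted objective is
$$\Phi_n(\psi,K)=\mathcal E(\psi,0)+\tfrac12\langle h,M\rangle+\tfrac12\langle K,\Sigma\rangle-\tfrac1{2n}\log|\det\mathcal A|-\tfrac12\log\det\Sigma. \tag{4}$$
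The first three terms are the stationary value of the Lagrangian. The last two account for the uncertainty in $H$.

**Algorithm 1.**

1. Compute the pilot $\check\psi$ and set $\check x=(\check\psi,K_{\check\psi})$.
2. Set $(\hat\psi,\hat K)=\check x-\{\nabla^2\Phi_n(\check x)\}^{-1}\nabla\Phi_n(\check x)$ and $\hat M=M(\hat\psi,\hat K)$.
3. Return the $\beta$-component $\hat\beta$ of $\hat\psi$ and the $\beta\beta$-block $\hat\Omega$ of $-\{\nabla^2\Phi_n(\check x)\}^{-1}$.
4. Return $(\hat u,\hat v)$ and the shrunken estimates $(\hat u^s,\hat v^s)$. They are columns $1$ and $r+1$ of, respectively,
$$\sqrt n\hat F:=\sqrt n\begin{pmatrix}\hat\Gamma\\ \hat M(\hat M^\top\hat M)^{-1}\hat\Sigma\end{pmatrix}\quad\text{and}\quad\sqrt n\begin{pmatrix}\hat\Gamma\\ \hat M\end{pmatrix}.$$

### 3.3 Very small and very large noise

When $\kappa\to0$, draw an independent copy $W'$ of $W$. Let $(a^\pm,b^\pm)$ be the leading unit singular vectors of $Y\pm W'$, signed so that $\langle a^+,a^-\rangle\ge0$. Set
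$$\tilde X_\pm=\Big(\bar X,\frac{a^\pm}{\langle a^+,a^-\rangle^{1/2}},\frac{b^\pm}{\langle b^+,b^-\rangle^{1/2}}\Big),\qquad \hat\beta^{cf}=(\tilde X_+^\top\tilde X_-+\tilde X_-^\top\tilde X_+)^{-1}(\tilde X_++\tilde X_-)^\top z.$$

When $r=1$ and $\kappa\to\infty$, we use only words of length at most two. Let $\zeta_u=Z_0^\top a$, $\zeta_v=Z_0^\top b$ and $\rho=a^\top b$. Then
$$\mu_1=\theta_1\zeta_u\zeta_v^\top,\quad \mu_{12}=\theta_1^2\zeta_u\zeta_u^\top,\quad \mu_{21}=\theta_1^2\zeta_v\zeta_v^\top,\quad \mu_{11}=\theta_1^2\rho\,\zeta_u\zeta_v^\top.$$
Accordingly, put
$$\hat\theta=\frac{(\operatorname{tr}\hat\mu_{12}\operatorname{tr}\hat\mu_{21})^{1/2}}{\|\hat\mu_1\|_F},\qquad \hat\rho=\frac{\langle\hat\mu_{11},\hat\mu_1\rangle}{\hat\theta\|\hat\mu_1\|_F^2}.$$
Let $\hat\zeta_u,\hat\zeta_v$ be the leading singular vectors of $\hat\mu_1$, scaled to lengths $(\operatorname{tr}\hat\mu_{12})^{1/2}/\hat\theta$ and $(\operatorname{tr}\hat\mu_{21})^{1/2}/\hat\theta$. The normal equations $\tilde X^\top\tilde X\beta=\tilde X^\top\mathbb Ez$ involve only $\zeta_u,\zeta_v,\rho$ and $\bar X^\top\mathbb Ez$. Substituting $\hat\zeta_u,\hat\zeta_v,\hat\rho$ and $\bar X^\top z$ defines $\hat\beta^{mom}$.

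## 4 Theoretical properties

**Assumption 1.** The entries of $E$ and $\epsilon$ are independent centered normal variables.

**Assumption 2.** The rank $r$ is fixed, and $\psi$ lies in a known compact set $\Psi$ of attainable values. At each point of $\Psi$, we have $\sigma>0$ and $\theta_1>\theta_2$, the matrix $(X,u,v)$ has full column rank, and $(X,\mathbb Ey)^\top(u,v)\ne0$.

**Assumption 3.** The true parameter $\psi_n$ converges to an interior point $\psi_0$ of $\Psi$. At $\psi_0$, we have $\theta_1>\dots>\theta_r>0$ and $\Sigma\succ0$. Moreover, no nonempty collection of non-leading pairs $(u_l,v_l)$ is orthogonal both to $X$ and to all the remaining columns of $(U,V)$.

Assumption 2 allows any constant $\kappa$. Its last condition holds if $(\beta_u,\beta_v)\ne0$, and also if $X$ has an intercept and one centrality has nonzero mean. Assumption 3 asks for general position. For $r=1$ it requires only convergence to an interior point.

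To state the limit, use the subscript 0 for values at $\psi_0$, and let $x_0=(\psi_0,K_{\psi_0})$. Consider the equation
$$C^{-1}+\mathcal T(C)=K+\gamma\gamma^\top/\sigma^2. \tag{5}$$
By Lemma S1, at $x_0$ it has a unique solution with $0\prec C_0\preceq\Sigma_0$, and $J:=C_0^{-1}-\Sigma_0^{-1}\succ0$. This solution extends analytically to $C=C(\psi,K)$ near $x_0$. Define
$$\mathcal T_\times(\Lambda)=D_0\Lambda D^\top+D_0^\top\Lambda D,\quad \mathcal R(\Lambda)=\mathcal T_\times(\Sigma_0\Lambda C),\quad B=\mathcal T_\times(\Gamma_0^\top\Gamma)+\gamma_0\gamma^\top/\sigma^2,$$
and $\Xi=(I-\mathcal R)^{-1}B$. Up to a constant, the limit of $\Phi_n$ is given by
$$\begin{aligned}2\Phi(\psi,K)={}&2\langle\Gamma_0D_0\Gamma_0^\top,\Gamma D\Gamma^\top\rangle-\|D\|_F^2-\log\sigma^2\\&-\sigma^{-2}\{\|\beta_{x0}+\Gamma_0\gamma_0-\beta_x-\Gamma\gamma\|^2+\gamma_0^\top\Sigma_0\gamma_0+\sigma_0^2\}\\&+\langle B,\Sigma_0\Xi C\rangle+\langle\mathcal T(\Gamma^\top\Gamma)+\sigma_0^2\sigma^{-4}\gamma\gamma^\top,C\rangle\\&+\langle K,\Sigma\rangle+\log\det C-\tfrac12\langle C,\mathcal T(C)\rangle-\log\det\Sigma.\end{aligned} \tag{6}$$
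Call $\psi_0$ *regular* if $I-\mathcal R$ and the Hessian block $\Phi_{KK}$ are invertible at $x_0$. In that case let
$$\mathcal I=-(\Phi_{\psi\psi}-\Phi_{\psi K}\Phi_{KK}^{-1}\Phi_{K\psi})(x_0).$$

**Theorem 1.** *Under Assumptions 1–3, suppose that $\psi_0$ is regular. Then $\mathcal I\succ0$. With $\Omega$ the $\beta\beta$-block of $\mathcal I^{-1}$, the output of Algorithm 1 has the following properties.*

1. *Centralities: on a possibly enlarged probability space,*
$$\hat u-u=\eta_u+o_P(\sqrt n),\qquad \hat v-v=\eta_v+o_P(\sqrt n)$$
*in Euclidean norm. The rows of $(\eta_u,\eta_v)$ are i.i.d. centered normal, with covariance the $\{1,r+1\}$ submatrix of $J^{-1}$. Also, in probability,*
$$\|\hat u^s-u\|^2/n\to(C_0)_{11},\qquad\|\hat v^s-v\|^2/n\to(C_0)_{r+1,r+1}.$$

2. *Network effect: $\sqrt n(\hat\beta-\beta)\Rightarrow N(0,\Omega)$, and $\hat\Omega\to\Omega$ in probability.*

3. *Optimality: every estimator $\tilde u$, even one that knows $\psi_n$, satisfies*
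$$\liminf_n\sup_{H\in\mathcal H_{\psi_n}}\mathbb E\min_\pm\|\tilde u\pm u\|^2/n\ge(C_0)_{11},$$
*and likewise for $v$. Every estimator $\tilde\beta$ and every subconvex loss $l$ satisfy*
$$\lim_{k\to\infty}\liminf_n\sup_{\|\psi-\psi_n\|\le k/\sqrt n}\ \sup_{H\in\mathcal H_\psi}\mathbb E\,l\big(\sqrt n(\tilde\beta-\beta)\big)\ge\mathbb E\,l\big(N(0,\Omega)\big).$$

**Proposition 1** (Regularity). *Under Assumptions 2 and 3, $\psi_0$ is regular if $r=1$. If $r\ge2$, replace $(\theta_l)$ by $(t\theta_l)$ and keep the other components of $\psi_0$ fixed. The resulting point is regular for all but finitely many $t>0$.*

Theorem 1 therefore covers every constant noise level in rank one, and all but finitely many in higher rank. In particular, it covers all sufficiently large ones. The Wald intervals based on $\hat\Omega/n$ have asymptotically exact coverage.

**Remark 1** (Comparison with SuperCENT). For $r=1$, equation (5) gives, at $\psi_0$,
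$$J=\gamma\gamma^\top/\sigma^2+\kappa^{-1}\operatorname{diag}(1-C_{22},1-C_{11}).$$
For small $\kappa$, dropping $C$ gives
$$(J^{-1})_{11}\approx\kappa\,\frac{1+\kappa\beta_v^2/\sigma^2}{1+\kappa(\beta_u^2+\beta_v^2)/\sigma^2}.$$
This is the risk that Cai et al. (2021) obtain with $\lambda_0$. Theorem 1 gives its exact counterpart at constant noise.

**Proposition 2** (Rate without general position). *Under Assumptions 1 and 2, $\check\beta-\beta=O_P(n^{-1/2})$ uniformly over $\psi\in\Psi$ and $H\in\mathcal H_\psi$. If Assumption 3 also holds, then $\check\psi-\psi_n=O_P(n^{-1/2})$.*

We next turn to vanishing noise. Let $\dot a(W),\dot b(W)$ be the derivatives of the leading unit singular vectors of $S$ in the direction $W$.

**Theorem 2.** *Under Assumption 1, let $\kappa\to0$ and let the smallest eigenvalue of $\tilde X^\top\tilde X$ be bounded away from zero. Allow $r$, $\beta$ and $\sigma$ to vary with $n$, and let $\sigma_a$ be known. Then*
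$$\hat\beta^{cf}-\beta=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\{\sigma g-\beta_u\dot a(W)-\beta_v\dot b(W)\}+o_P\Big(\frac{\sigma+\sqrt\kappa\|\gamma\|}{\sqrt n}\Big).$$
*If $r=o(\sqrt n)$, the same holds with $\sigma_a$ estimated by $n^{-1}\min_{\operatorname{rank}A'\le r}\|A-A'\|_F$.*

The leading term is exactly centered normal. It is the term that Cai et al. (2021) state for the two-stage estimator and, in rank one, for SuperCENT. SuperCENT itself need not have this expansion.

**Proposition 3** (Bias of SuperCENT). *Under Assumption 1, let $r=1$ and $\kappa\to0$. Let $X,u,v$ be mutually orthogonal, and fix $\beta$, $\sigma$ and $\varrho>0$. The SuperCENT estimator with $\lambda=\varrho\lambda_0$ satisfies*
$$\hat\beta_u^{sc}-\beta_u=\kappa\beta_u(\varrho^{-1}-\tfrac12)+o_P(\kappa)+O_P(n^{-1/2}).$$

**Remark 2** (A missing rate condition). Take $\varrho=\beta_u=\beta_v=\sigma=1$ and $n^{-1/2}\ll\kappa\ll1$. All hypotheses of Theorem 1 of Cai et al. (2021) hold, and its conclusion implies $\mathbb P(\hat\beta_u^{sc}>\beta_u)\to1/2$. By Proposition 3 this probability tends to one. The example concerns only the network-effect part of that theorem.

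Finally, we let the noise diverge.

**Theorem 3.** *Under Assumption 1, let $r=1$.*

1. *Suppose that $\kappa\to\infty$ and $\kappa=o(\sqrt n)$. Suppose that $(\beta,\sigma,\Gamma,\rho)$ converges to a point with $\sigma>0$, $\Sigma\succ0$, $\zeta_u\ne0$ and $\zeta_v\neq0$. Then $\sqrt n(\hat\beta^{mom}-\beta)/\kappa$ converges to a centered, possibly singular, normal law.*

2. *Let $\kappa_n\to\infty$. Consider the models in which $X,u,v$ are mutually orthogonal, $\sigma_a$ is known, $\beta_x=0$, $\beta_v=1$, and $\beta_u,\sigma^2,\kappa/\kappa_n\in[1/2,2]$. For some $c>0$ and all large $n$,*
$$\inf_{\tilde\beta_u}\sup\mathbb P\big(|\tilde\beta_u-\beta_u|\ge c\min\{1,\kappa_n/\sqrt n\}\big)\ge\tfrac14 .$$

## 5 Conclusion and discussion

The spectral threshold does not limit inference on network effects. The response and the covariates give enough access to the centralities for efficient root-$n$ inference at arbitrarily large constant noise. In rank one, consistency persists until $\kappa\asymp\sqrt n$.

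Several questions remain. The proofs use Gaussian homoscedastic noise. Theorem 1 requires a known fixed rank, and the number of words in the pilot grows exponentially with it. We do not know whether the exceptional noise levels in Proposition 1 can be removed, or where the boundary for consistency lies when $r\ge2$. Finite-sample performance has not been studied.

# Supplement

Section S1 lists the tools. Sections S2–S4 prove Theorem 1 and Propositions 1 and 2. Section S5 proves the technical lemmas, and Section S6 treats vanishing and diverging noise. Limits of random quantities are in probability, and "whp" means with probability tending to one.

## S1 Preliminaries

Let $\ell_1,\ell_2$ be the left creation operators on the full Fock space over $\mathbb C^2$, with vacuum $\omega$. Thus $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_i^*\omega=0$. Put $\mathsf c=\ell_1+\ell_2^*$ and $\tau=\langle\omega,\cdot\,\omega\rangle$. We use two published facts, which apply to both $W$ and $W_{22}$.

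- **(F1)** For a fixed noncommutative polynomial $P$, we have $\mathbb E\,n^{-1}\operatorname{tr}P(W,W^\top)=\tau(P(\mathsf c,\mathsf c^*))+O(1/n)$. This is the genus expansion (Redelmeier, 2014).
- **(F2)** For a self-adjoint polynomial $P$ of degree one with fixed matrix coefficients, the spectrum of $P(W,W^\top)$ lies whp in any fixed neighborhood of that of $P(\mathsf c,\mathsf c^*)$ (Schultz, 2005).

By orthogonal invariance, $\mathbb EP(W,W^\top)$ is a multiple of the identity. Hence (F1) and the Gaussian Poincaré inequality give
$$x^\top P(W,W^\top)x'=\langle x,x'\rangle\,\tau(P(\mathsf c,\mathsf c^*))+O_P(n^{-1/2}) \tag{S1}$$
for vectors $x,x'$ of norm $O_P(1)$ that are independent of $W$. Normalized traces converge for the same reason.

Let $\mathbb P_\psi$ be the law of the data when $H$ is uniform on $\mathcal H_\psi$, and let $\mathcal L_n(\psi)$ be its log-likelihood. The statistics $\hat\mu_w$ and $\Phi_n$ are invariant under rotations that fix $X$. They therefore have the same law under $\mathbb P_\psi$ as under each fixed $H\in\mathcal H_\psi$.

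Denote the true $H$ by $H_0$. Put $Q=\Sigma_0-C_0$ and $L=\ell_1\otimes D+\ell_2\otimes D^\top$. The following lemmas hold under Assumptions 1–3.

**Lemma S1.** *(a) At $\psi_0$, the smallest subspace that contains the columns of $Z_0$ and is invariant under $S$ and $S^\top$ is $\operatorname{span}(X,F)$.*

*(b) At $x_0$, equation (5) has a unique solution with $0\prec C_0\preceq\Sigma_0$. It satisfies $J\succ0$ and $Q\succ0$, and it extends analytically near $x_0$. There $CL$ has spectral radius less than one, and*
$$K+\gamma\gamma^\top/\sigma^2-L-L^*=(1-CL)^*C^{-1}(1-CL). \tag{S2}$$

**Lemma S2.** *Suppose that $I-\mathcal R$ is invertible at $x_0$. On a fixed neighborhood of $x_0$, the operator $\mathcal A^{-1}$ and the derivatives of $\Phi_n$ of orders one to three are whp bounded by a constant. At $x_0$,*
$$\nabla^2\Phi_n\to\nabla^2\Phi,\qquad H_0^\top M\to Q,\qquad 2\nabla_K\Phi_n=Q-M^\top M+o_P(1).$$
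*The eigenvalues of $\mathcal R$ are real. If all are less than one, then $\Phi_{KK}(x_0)\succ0$.*

**Lemma S3.** *Suppose that $I-\mathcal R$ is invertible at $x_0$. Under $\mathbb P_{\psi_n}$ there is a symmetric matrix $\bar K=K_{\psi_n}+O_P(n^{-1/2})$, a function of $\psi_n$ and the data, such that*
$$\nabla\Phi_n(\psi_n,\bar K)=\big(n^{-1}\nabla\mathcal L_n(\psi_n),\,0\big)+O_P(1/n). \tag{S3}$$
*The posterior mean of $H$ is $M(\psi_n,\bar K)+O_P(1/n)$, and its posterior covariance has operator norm $O_P(1/n)$.*

When $\|S\|_F$ is bounded, $\|Y\|_F^2=n+O_P(1)$. Estimating $\sigma_a$ by $\|A\|_F/n$ then changes $Y$ by $O_P(1/n)$ in operator norm. It changes $\hat\mu_w$ by the same order, and also $M$, $\nabla\Phi_n$ and $\nabla^2\Phi_n$ where Lemma S2 applies. We may therefore treat $\sigma_a$ as known, except in Theorem 2.

## S2 Proof of Theorem 1

**(1) Local asymptotic normality.** Write $H=O\Sigma^{1/2}$, where $O$ is uniform among matrices with orthonormal columns. Given $O$, the data $\sqrt n(Y,z)$ are Gaussian. Their mean has $\psi$-derivative of norm $O(\sqrt n)$, and $\sigma$ enters the variance of $n$ coordinates. In the experiment that also reveals $O$, it follows that:

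- the score divided by $\sqrt n$ has a bounded fourth moment near $\psi_0$;
- likelihood ratios between points at distance $O(n^{-1/2})$ have bounded second moments.

By Jensen's inequality both bounds hold for $\mathbb P_\psi$. In particular, $\mathbb P_{\psi_n+t/\sqrt n}$ and $\mathbb P_{\psi_n}$ are mutually contiguous for each fixed $t$.

Let $\Delta_n(t)=n^{-1/2}\nabla\mathcal L_n(\psi_n+t/\sqrt n)$. Apply (S3) at $\psi_n$ and at $\psi_n+t/\sqrt n$, with multipliers $\bar K$ and $\bar K'$. By contiguity both expansions hold under $\mathbb P_{\psi_n}$. Subtracting them and using Lemma S2 gives
$$\nabla^2\Phi(x_0)\big(t,\sqrt n(\bar K'-\bar K)\big)=\big(\Delta_n(t)-\Delta_n(0),\,0\big)+o_P(1).$$
Eliminating the second block yields $\Delta_n(t)=\Delta_n(0)-\mathcal It+o_P(1)$.

By the two moment bounds and Cauchy–Schwarz, $\sup_{0\le s\le1}\mathbb E_{\psi_n}\|\Delta_n(st)\|^2=O(1)$. The remainder at $st$ thus tends to zero in $L^1$, boundedly in $s$. Integrating over $s$ gives
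$$\mathcal L_n(\psi_n+t/\sqrt n)-\mathcal L_n(\psi_n)=t^\top\Delta_n(0)-\tfrac12t^\top\mathcal It+o_P(1). \tag{S4}$$
The likelihood ratios are uniformly integrable with mean one. Every weak limit of $\Delta_n(0)$ therefore has moment generating function $\exp(t^\top\mathcal It/2)$. Hence $\mathcal I\succeq0$ and $\Delta_n(0)\Rightarrow N(0,\mathcal I)$.

Suppose that $t^\top\mathcal It=0$ for some $t\ne0$. By (S4), the total variation distance between $\mathbb P_{\psi_n+kt/\sqrt n}$ and $\mathbb P_{\psi_n}$ tends to zero for every fixed $k$, and hence for some slowly diverging $k=k_n$. But by Proposition 2 the pilot separates these two laws. Thus $\mathcal I\succ0$.

**(2) Network effect.** The algorithm commutes with sign changes, so we may align the pilot with the truth. By Proposition 2 and Lemma S3, $\check x=(\psi_n,\bar K)+O_P(n^{-1/2})$. The matrix $\nabla^2\Phi(x_0)$ is invertible, and the $\psi\psi$-block of its inverse is $-\mathcal I^{-1}$. Expanding $\nabla\Phi_n(\check x)$ around $(\psi_n,\bar K)$ and using (S3), we obtain
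$$\sqrt n(\hat\psi-\psi_n)=\mathcal I^{-1}\Delta_n(0)+o_P(1),\qquad \hat K\to K_{\psi_0},\qquad\hat\Omega\to\Omega.$$
By invariance, part 2 holds for every sequence of fixed $H$.

**(3) Centralities.** By (S3) and Lemma S2, $\nabla_K\Phi_n(x_0)\to0$. Lemma S2 then gives $H_0^\top\hat M\to Q$ and $\hat M^\top\hat M\to Q$. Thus $(\hat M-H_0)^\top(\hat M-H_0)\to\Sigma_0-Q=C_0$, which proves the claims about $\hat u^s$ and $\hat v^s$. Similarly,
$$(\bar X,F)^\top(\hat F-F)\to0,\qquad(\hat F-F)^\top(\hat F-F)\to\Sigma_0Q^{-1}\Sigma_0-\Sigma_0=J^{-1}.$$
These inner products have the same law for every $H_0\in\mathcal H_{\psi_n}$, so we may fix $H_0$.

Let $P$ project onto the orthogonal complement of $(X,F)$. The law of $P\hat F$ is invariant under rotations of that complement, so its polar factor $O'$ is uniform there. Enlarge the probability space so that $O'$ is also the polar factor of $P\eta$, where $\eta$ is an $n\times2r$ standard Gaussian matrix. Then $\eta/\sqrt n=O'+o_P(1)$ and $\hat F-F=O'J^{-1/2}+o_P(1)$. This proves part 1.

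**(4) Optimality.** A supremum over $\mathcal H_\psi$ is at least the uniform average. The Hájek–Le Cam theorem states that, under (S4) with $\Delta_n(0)\Rightarrow N(0,\mathcal I)$, the local asymptotic minimax risk for $\beta$ is at least $\mathbb E\,l(N(0,\Omega))$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This gives the bound for $\tilde\beta$.

For $u$, write $\mathbb E^*$ for posterior expectation. By Lemma S3, uniformly in $x\in\mathbb R^n$,
$$\mathbb E^*\min_\pm\|x\pm a\|^2\ge1+\|x\|^2-2\|x\|\{\|\mathbb E^*a\|+o_P(1)\}\ge1-\|\mathbb E^*a\|^2-o_P(1).$$
The right side tends to $1-(\Gamma_0^\top\Gamma_0+Q)_{11}=(C_0)_{11}$. Fatou's lemma gives the bound, and the argument for $v$ is the same. ∎

## S3 Proof of Proposition 1

Work at $x_0$ and omit the subscript 0. Equation (5) and direct algebra give
$$J=B+\mathcal T(Q),\qquad Q=\Sigma JC,\qquad J^{-1}=C+CQ^{-1}C. \tag{S5}$$

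**(1) Rank one.** Here $\mathcal T(\Lambda)=\theta_1^2\operatorname{diag}(\Lambda_{22},\Lambda_{11})$, so $\mathcal R$ takes values in the diagonal matrices. Its restriction to them has largest eigenvalue
$$\lambda_+=\theta_1^2\big\{\Sigma_{12}C_{12}+(\Sigma_{11}C_{11}\Sigma_{22}C_{22})^{1/2}\big\}.$$
Let $P=\operatorname{diag}(Q_{11},Q_{22})^{-1/2}$ and $s=\theta_1^2Q_{11}Q_{22}$. Put $(C',Q',\Sigma')=(PCP,PQP,P\Sigma P)$ and $J'=P^{-1}JP^{-1}$.

The matrix $J'-sI=P^{-1}BP^{-1}$ is positive semidefinite, and it is nonzero by Assumption 2. Also $\operatorname{tr}(C'Q'^{-1}C'Q')\ge\operatorname{tr}(C'^2)$, as one sees by diagonalizing $Q'$ and using $x+1/x\ge2$. Therefore
$$2=\operatorname{tr}Q'>s\operatorname{tr}(J'^{-1}Q')\ge s\operatorname{tr}(C'Q'+C'^2)=s\operatorname{tr}(C'\Sigma')\ge2\lambda_+ .$$
The last step is the arithmetic–geometric mean inequality. So $\lambda_+<1$, and Lemma S2 gives regularity.

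**(2) General rank.** The conditions of general position are preserved along the ray $(t\theta_l)$. By Lemma S1, $C_0$ is a real-analytic function of $t\in(0,\infty)$. It is also semialgebraic, being the unique solution of a system of polynomial equations and inequalities.

Hence $\det(I-\mathcal R)$ is analytic and semialgebraic in $t$. So is $\det\Phi_{KK}$ after multiplication by a power of $\det(I-\mathcal R)$. Since $C_0\preceq\Sigma_0$, we have $\|\mathcal R\|=O(t^2)$. By Lemma S2, neither function vanishes for small $t$. Their zero sets are therefore discrete and semialgebraic, hence finite. ∎

## S4 Proof of Proposition 2

**(1) Moments.** From (2), $P_w(\mathsf c)\omega=\ell_{s_1}\cdots\ell_{s_k}\omega$. Thus $\tau(P_w(\mathsf c))=0$ for $w\ne\emptyset$. We claim that
$$P_w(Y)Z=\sum_{w=w_1w_2}P_{w_1}(W)\,w_2(S)Z+O_P(n^{-1/2}).$$
Argue by induction, multiplying on the left by $Y^{(s)}=S^{(s)}+W^{(s)}$. By (S1), the factor $S^{(s)}$ makes every term with $w_1\neq\emptyset$ of size $O_P(n^{-1/2})$, and leaves $(sw)(S)Z$. By (2), the factor $W^{(s)}$ produces the other terms of the expansion for $sw$. If $w=\bar sw'$, it also produces the expansion for $w'$, which (2) subtracts. This proves the claim.

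Applying (S1) again gives $\hat\mu_w=Z^\top w(S)Z+O_P(n^{-1/2})$. Both $(\bar X,F)^\top g$ and $\|g\|^2-1$ are $O_P(n^{-1/2})$. Hence
$$\hat\mu_w=\mu_w(\psi)+O_P(n^{-1/2}) \tag{S6}$$
uniformly over bounded $\psi$. By the definition of the pilot, $\mu_w(\check\psi)-\mu_w(\psi)=O_P(n^{-1/2})$ for $|w|\le12r$.

**(2) Recovering $\beta$.** We use annihilating polynomials, as in moment methods for mixtures (Wu and Yang, 2020). Take $\psi,\psi'\in\Psi$ whose moments of length at most $12r$ differ by at most $\delta$. By symmetry assume $\theta_1\ge\theta_1'$. Put
$$f(t)=\prod_{l\ge2}(t-\theta_l^2)(t-\theta_l'^2),\qquad f_1(t)=t(t-\theta_1'^2)f(t),\qquad\zeta=(\zeta_u^\top,\zeta_v^\top)^\top.$$
By compactness, $\theta_1$, $f(\theta_1^2)$ and $\|\zeta\|$ are bounded away from zero.

The quantity $\operatorname{tr}Z_0^\top\{f_1(SS^\top)+f_1(S^\top S)\}Z_0$ is a bounded linear combination of moments. It equals $f_1(\theta_1^2)\|\zeta\|^2$ at $\psi$ and zero at $\psi'$. Thus $\theta_1-\theta_1'=O(\delta)$.

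Next, $T=f(SS^\top)S/\{\theta_1f(\theta_1^2)\}$ equals $ab^\top$. The same polynomial evaluated at $S'$ equals $(1+O(\delta))a'b'^\top$. We have
$$TT^\top=aa^\top,\qquad T^\top T=bb^\top,\qquad T^2T^\top+T^\top T^2=\rho(aa^\top+bb^\top),$$
and all these polynomials have degree at most $12r$. So $\zeta\zeta^\top$ and $\rho\|\zeta\|^2$ agree at $\psi$ and $\psi'$ up to $O(\delta)$. After a sign change, so do $\zeta$ and $\rho$.

The vector $\bar X^\top\mathbb Ez$ is part of $\mu_\emptyset$. The normal equations now give $\beta-\beta'=O(\delta)$. It follows that $Z_0^\top Z_0$, and then $\sigma^2$, also agree up to $O(\delta)$.

**(3) Recovering $\psi$.** The spans of $\{w(S)Z_0:|w|\le k\}$ grow strictly with $k$ until they stabilize. By Lemma S1(a), at $\psi_0$ they reach $\operatorname{span}(X,F)$ by $k=2r$. Choose a basis $N$ from these vectors. It remains well conditioned for $\psi$ near $\psi_0$.

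Let $N'$ consist of the corresponding vectors at $\psi'$. The matrices $N^\top N$, $N^\top SN$ and $N^\top Z_0$ agree with their primed versions up to $O(\delta)$. For small $\delta$, $N'$ therefore has rank $p+2r$ and is a basis of $\operatorname{span}(X,F')$.

In the orthonormal bases $N(N^\top N)^{-1/2}$ and $N'(N'^\top N')^{-1/2}$, the coordinates of $(S,Z_0)$ and $(S',Z_0')$ differ by $O(\delta)$. The nonzero singular values at $\psi_0$ are simple. The singular values and, up to signs, the singular vectors therefore differ by $O(\delta)$. Hence $\psi-\psi'=O(\delta)$ after aligning signs. ∎

## S5 Technical lemmas

### Proof of Lemma S1

(a) The singular values are distinct, so $u_lu_l^\top$, $u_lv_l^\top$, $v_lu_l^\top$ and $v_lv_l^\top$ are polynomials in $S$ and $S^\top$. Each pair $(u_l,v_l)$ is therefore either contained in the subspace or orthogonal to it. The leading pair is contained in it by Assumption 2. By Assumption 3, the collection of orthogonal pairs is empty.

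(b) Work at $x_0$. Equation (5) says that $C$ is a fixed point of
$$C\mapsto\{\Sigma^{-1}+\gamma\gamma^\top/\sigma^2+\mathcal T(G-C)\}^{-1}.$$
This continuous map sends $\{0\preceq C\preceq\Sigma\}$ into itself, so a solution exists by Brouwer's theorem. Any solution satisfies the first two identities in (S5).

Let $\mathcal N$ be the range of $J=\gamma\gamma^\top/\sigma^2+\mathcal T(\Gamma^\top\Gamma)+\mathcal T(Q)$. The summands are positive semidefinite, and $Q$ has range $\Sigma\mathcal N$. So $\mathcal N$ contains $\gamma$, the columns of $D\Gamma^\top$ and $D^\top\Gamma^\top$, and the spaces $D\Sigma\mathcal N$ and $D^\top\Sigma\mathcal N$. Consequently $\operatorname{span}(X)+F\mathcal N$ contains the columns of $Z_0$ and is invariant under $S$ and $S^\top$. By (a) and the full column rank of $(X,F)$, we get $\mathcal N=\mathbb R^{2r}$. Thus $J\succ0$ and $Q\succ0$.

Since $L^*\Lambda L=\mathcal T(\Lambda)$, expanding the product proves (S2). This factorization is the one behind the formula of Lehner (1999). For $\Lambda=C^{-1}QC^{-1}=J+J\Sigma J$,
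$$(CL)^*\Lambda(CL)=\mathcal T(C\Lambda C)=\mathcal T(Q)\preceq J\prec\Lambda. \tag{S7}$$
Hence $CL$ is a strict contraction in the norm defined by $\Lambda$. The inverse of the operator in (S2) is $(1-CL)^{-1}C(1-L^*C)^{-1}$, whose compression to the vacuum is $C$. The left side of (S2) does not involve $C$, so the solution is unique.

By (S7), the positive map $\Lambda'\mapsto\mathcal T(C\Lambda'C)$ has spectral radius less than one. The derivative $\Delta\mapsto-C^{-1}\Delta C^{-1}+\mathcal T(\Delta)$ of the left side of (5) is therefore invertible. The implicit function theorem gives the analytic extension. The contraction property persists near $x_0$ by continuity. ∎

### Proof of Lemma S2

Fix $(\psi,K)$ near $x_0$. We suppress errors of norm $O_P(\|\psi_n-\psi_0\|)$. Write $\mathcal A=\mathcal A_W-\mathcal S$, where $\mathcal A_W$ is defined as in (3) with $W_{22}$ in place of $Y_{22}$, and $\mathcal SH=H_0\mathcal T_\times(H_0^\top H)$.

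**(1) The noise operator.** Replacing $W_{22}$ by $\mathsf c$ turns $\mathcal A_W$ into the positive invertible operator in (S2). By (F2), the spectrum of $\mathcal A_W$ lies whp in a fixed compact subset of $(0,\infty)$. Approximate $1/x$ uniformly by polynomials on that set and use (S1). For $H_1,H_2$ of norm $O_P(1)$ and independent of $W_{22}$, this gives
$$H_1^\top\mathcal A_W^{-1}H_2=H_1^\top H_2C+o_P(1). \tag{S8}$$

**(2) Invertibility.** The nonzero eigenvalues of the symmetric operator $\mathcal A_W^{-1/2}\mathcal S\mathcal A_W^{-1/2}$ are those of
$$\Lambda\mapsto\mathcal T_\times\big(H_0^\top\mathcal A_W^{-1}(H_0\Lambda)\big).$$
By (S8) this map converges to $\mathcal R$. Hence $\mathcal R$ has real eigenvalues, and $\mathcal A^{-1}$ is bounded whp. Since $\mathcal A$ is whp Lipschitz in $(\psi,K)$, the bound at $x_0$ extends to a fixed neighborhood. The bounds on the derivatives of (4) follow.

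If all eigenvalues of $\mathcal R$ are less than one, then $\mathcal A\succ0$ whp. In that case, for a constant $c>0$,
$$\nabla_K^2\Phi_n[\Delta,\Delta]=\langle M\Delta,\mathcal A^{-1}(M\Delta)\rangle+\tfrac1{2n}\operatorname{tr}\{\mathcal A^{-1}(I\otimes\Delta)\}^2\ge c\|\Delta\|_F^2 .$$
Once the Hessians are shown to converge, this gives $\Phi_{KK}\succ0$.

**(3) The quadratic term.** By (1), $h=H_0B+h'$, where
$$h'=W_{21}\Gamma D^\top+W_{12}^\top\Gamma D+\sigma_0g_2\gamma^\top/\sigma^2 .$$
This matrix is independent of $W_{22}$. It satisfies $H_0^\top h'\to0$ and $h'^\top h'\to\mathcal T(\Gamma^\top\Gamma)+\sigma_0^2\sigma^{-4}\gamma\gamma^\top$.

Now $M=\mathcal A_W^{-1}(H_0\Xi_n+h')$ with $\Xi_n=B+\mathcal T_\times(H_0^\top M)=O_P(1)$. Apply (S8) to each matrix in a basis of $\mathbb R^{2r\times2r}$ and use linearity. This gives $H_0^\top M=\Sigma_0\Xi_nC+o_P(1)$. Thus $(I-\mathcal R)\Xi_n\to B$, so $\Xi_n\to\Xi$.

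By (S8) again, $\langle h,M\rangle$ converges to the third line of (6). The first two lines are the limit of $2\mathcal E(\psi,0)$. At $x_0$, (S5) gives $\Xi=J$, and so $H_0^\top M\to\Sigma_0JC_0=Q$.

**(4) The determinant.** The differential of $n^{-1}\log|\det\mathcal A|$ is $n^{-1}\operatorname{tr}(\mathcal A^{-1}d\mathcal A)$. The finite-rank operator $\mathcal S$ contributes $O_P(1/n)$. By polynomial approximation, the limit is
$$(\tau\otimes\operatorname{tr})\big[\{d(K+\gamma\gamma^\top/\sigma^2)-dL-dL^*\}(1-CL)^{-1}C(1-L^*C)^{-1}\big].$$
Expand both inverses in Neumann series and use $\ell_i^*\omega=0$. Among the terms containing $dL$ or $dL^*$, only $(dL^*)CLC$ survives. The limit is therefore
$$\langle C,d(K+\gamma\gamma^\top/\sigma^2)\rangle-\tfrac12\langle C,(d\mathcal T)(C)\rangle.$$
Differentiating (5) shows that this is the differential of $-\log\det C+\frac12\langle C,\mathcal T(C)\rangle$. In the $K$-directions it also gives $2\nabla_K\Phi_n=\Sigma-M^\top M-C+o_P(1)$.

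Integrating along segments, we conclude that $\Phi_n(x)-\Phi_n(x_0)\to\Phi(x)-\Phi(x_0)$ for each $x$ near $x_0$. The third derivatives are bounded whp, so finite differences give convergence of the Hessians. ∎

### Proof of Lemma S3

Write $\psi=\psi_n$. The posterior of $H$ has density proportional to $e^{n\mathcal E}$ with respect to the uniform law on $\mathcal H_\psi$. Denote its expectation and variance by $\mathbb E^*$ and $\operatorname{Var}^*$. The argument is an integration by parts of Schwinger–Dyson type; compare Collins, Guionnet and Maurel-Segala (2009).

**(1) A random multiplier.** Define
$$K(H)=\Sigma^{-1}(I+H^\top\nabla_H\mathcal E),\qquad\bar K=\mathbb E^*K(H),\qquad\nu_n=\tfrac1n+\mathbb E^*\|K(H)-K_\psi\|_F^2 .$$
At the true $H$, substituting (1) gives
$$K(H)=K_\psi+\Sigma^{-1}H^\top(WFD^\top+W^\top FD+g\gamma^\top/\sigma)_2 ,$$
where the subscript selects the last $n-p$ rows. The last term has mean square $O(1/n)$. By the tower property, $\mathbb E\nu_n=O(1/n)$. Hence $\bar K=K_\psi+O_P(n^{-1/2})$.

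For skew-symmetric $\Upsilon$, the flow $H\mapsto He^{s\Sigma^{-1}\Upsilon}$ preserves the uniform law. Differentiating at $s=0$ gives $\langle\bar K-\Sigma^{-1},\Upsilon\rangle=0$. So $\bar K$ is symmetric.

Evaluate $\mathcal A$ and $M$ at $(\psi,\bar K)$. We work on the event, which holds whp by Lemma S2, that $Y$, $z$ and $\mathcal A^{-1}$ have norms bounded by a constant.

**(2) Integration by parts.** Let $\xi(H)$ be a smooth field of $(n-p)\times2r$ matrices, and let $\Pi=I-H\Sigma^{-1}H^\top$. The field $\Pi\xi$ is tangent to $\mathcal H_\psi$. Its divergence with respect to the uniform law is
$$\operatorname{tr}(\Pi\,d\xi)-(n-p-2r)\langle\xi,H\Sigma^{-1}\rangle.$$

To check this, reduce to $\Sigma=I$ by the substitution $H\mapsto H\Sigma^{-1/2}$. The derivative of $\Pi\xi$ in a direction $\Delta$ is then $\Pi\,d\xi[\Delta]-\Delta H^\top\xi-H\Delta^\top\xi$. Its trace over the tangent directions $\Delta=\Pi\Delta$ is the displayed expression. The remaining tangent directions are $H\Upsilon$ with $\Upsilon$ skew-symmetric, and they contribute zero.

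Left multiplication by $I-\Pi$ has rank $4r^2$. The divergence theorem therefore gives
$$\mathbb E^*\big[\langle\xi,\nabla_H\mathcal E-HK(H)\rangle+n^{-1}\operatorname{tr}d\xi\big]=O(1/n), \tag{S9}$$
whenever $\|\xi\|_F$ and the operator norm of $d\xi$ are bounded on $\mathcal H_\psi$. By (3),
$$\nabla_H\mathcal E-HK(H)=-\mathcal A(H-M)-H\{K(H)-\bar K\}.$$

**(3) Quadratic polynomials.** Let $q(H)$ be a polynomial of degree at most two, with $\|\nabla q(0)\|_F$ and the operator norm of $\nabla^2q$ bounded. Put
$$\mathbb Gq=q(M)+\tfrac1{2n}\operatorname{tr}(\mathcal A^{-1}\nabla^2q),\qquad\xi=\mathcal A^{-1}\{\nabla q(M)+\tfrac12(\nabla^2q)(H-M)\}.$$
Then $\langle\xi,\mathcal A(H-M)\rangle=q(H)-q(M)$ and $n^{-1}\operatorname{tr}d\xi=\mathbb Gq-q(M)$.

Apply (S9) to $\phi\xi$, where $\phi=1$ or $\phi=q-\mathbb E^*q$. The additional term $n^{-1}\langle\xi,\nabla\phi\rangle$ is $O(1/n)$, so
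$$\mathbb E^*\big[\phi\{q-\mathbb Gq+\langle H^\top\xi,K(H)-\bar K\rangle\}\big]=O(1/n). \tag{S10}$$
With $\phi=q-\mathbb E^*q$, Cauchy–Schwarz gives $\operatorname{Var}^*q=O\{(\nu_n\operatorname{Var}^*q)^{1/2}+1/n\}$. Hence $\operatorname{Var}^*q=O(\nu_n)$.

The entries of $H^\top\xi$ are polynomials of the same kind, so their variances are $O(\nu_n)$ too. Now take $\phi=1$. Since $K(H)-\bar K$ is centered, the last term in (S10) is a covariance. Thus
$$\operatorname{Var}^*q=O(\nu_n),\qquad\mathbb E^*q=\mathbb Gq+O(\nu_n). \tag{S11}$$
The constants depend on $q$ only through the two stated bounds. Taking $q$ to be an arbitrary unit linear form proves the claims about the posterior mean and covariance.

**(4) The score.** Let a dot denote differentiation along a coordinate of $\psi$. Differentiate the likelihood with $H=O\Sigma^{1/2}$ and $O$ fixed. Then $\dot H=H\Lambda$, where $\Lambda$ does not depend on $O$ and $\Sigma\Lambda+\Lambda^\top\Sigma=\dot\Sigma$. Also $\langle\nabla_H\mathcal E,H\Lambda\rangle=\langle K(H)-\Sigma^{-1},\Sigma\Lambda\rangle$. Since $\bar K$ is symmetric,
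$$n^{-1}\dot{\mathcal L}_n=\mathbb E^*\dot{\mathcal E}+\tfrac12\langle\bar K-\Sigma^{-1},\dot\Sigma\rangle,$$
where $\dot{\mathcal E}$ is taken at fixed $H$.

Differentiating (4) at $(\psi,\bar K)$ gives
$$\dot\Phi_n=\mathbb G\dot{\mathcal E}+\tfrac12\langle\bar K-\Sigma^{-1},\dot\Sigma\rangle,\qquad\langle\nabla_K\Phi_n,\Delta\rangle=\tfrac12\mathbb G\langle\Delta,\Sigma-H^\top H\rangle.$$
Both polynomials are covered by (S11), and the second vanishes on $\mathcal H_\psi$. This proves (S3). ∎

## S6 Vanishing and diverging noise

### Proof of Theorem 2

The matrices $W^\pm=W\pm W'$ are independent. The symmetric dilation of $S$ has a gap of $\kappa^{-1/2}$ below its top eigenvalue. On the operator-norm ball $\{\|W\|\le5\}$, the leading singular pair of $S+W$, signed to be near $(a,b)$, therefore has first and second derivatives of orders $\sqrt\kappa$ and $\kappa$.

Write the left vector as $a+\dot a(W)+R(W)$. On the ball, $R$ has size and Lipschitz constant $O(\kappa)$. Extend $R$ by composing it with the Frobenius projection onto the ball. This keeps both bounds and whp leaves $a^\pm$ unchanged.

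The map $Y\mapsto(2aa^\top-I)Y(2bb^\top-I)$ preserves $S$ and the law of the noise, and commutes with the projection. Hence $\mathbb Ea^\pm=c_aa$ for a scalar $c_a=1+O(\kappa)$. By the Poincaré inequality, the covariance matrices of $e_a^\pm=a^\pm-c_aa$ and of $R(W^\pm)$ have norms $O(\kappa/n)$ and $O(\kappa^2/n)$. The same statements hold for $b$.

By independence, the inner product of either $e^+$ with either $e^-$ is $O_P(\kappa/\sqrt n)$. The inner product of any $e^\pm$ with $g$ is $O_P(\sqrt{\kappa/n})$. Since $\dot a\perp a$, we get $\langle a^+,a^-\rangle=c_a^2+O_P(\kappa/\sqrt n)$. Therefore
$$\tilde X_\pm-\tilde X=(0,e_a^\pm/c_a,e_b^\pm/c_b)+O_P(\kappa/\sqrt n),$$
with the first $p$ columns exactly zero. Substitute this into the identity
$$(\tilde X_+^\top\tilde X_-+\tilde X_-^\top\tilde X_+)(\hat\beta^{cf}-\beta)=\sum_\pm\tilde X_\pm^\top\{\sigma g-(\tilde X_\mp-\tilde X)\beta\}.$$
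As $W^++W^-=2W$, the right side equals
$$2\tilde X^\top\{\sigma g-\beta_u\dot a(W)-\beta_v\dot b(W)\}+O_P\{(\sigma\sqrt\kappa+\kappa\|\gamma\|)/\sqrt n\}.$$
The matrix on the left is $2\tilde X^\top\tilde X+o_P(1)$. This proves the expansion.

Finally, $\min_{\operatorname{rank}S'\le r}\|Y-S'\|_F^2$ lies between $\|W\|_F^2-2r\|W\|^2$ and $\|W\|_F^2$. The estimate of $\sigma_a$ thus has relative error $O_P(r/n)$. Using it moves the singular vectors by $O_P(\sqrt\kappa\,r/n)$, which is $o_P(\sqrt{\kappa/n})$ when $r=o(\sqrt n)$. ∎

### Proof of Proposition 3

In our normalization, SuperCENT minimizes
$$\|z-\bar X\beta_x-a\beta_u-b\beta_v\|^2+\varrho\sigma^2\|Y-\theta ab^\top\|_F^2$$
over unit vectors $a,b$ and over $\beta,\theta$. In this proof hats denote the minimizer, so that $\hat\theta=\hat a^\top Y\hat b$, which we take to be nonnegative. Let $(a^{ts},b^{ts})$ be the leading singular pair of $Y$.

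Comparison with that pair gives $\varrho\sigma^2(\|Y\|^2-\hat\theta^2)\le\|z\|^2=O_P(1)$. We have $\|Y\|=\kappa^{-1/2}+O_P(1)$, while the second singular value is $O_P(1)$. Hence $\kappa\hat\theta^2\to1$ and $(\hat a,\hat b)=(a,b)+o_P(1)$. It follows that $\hat\beta\to\beta$ and that the regression residual is $\hat e=\sigma g+o_P(1)$.

The norm constraints carry no multipliers, since scale can be absorbed into $\beta$ and $\theta$. The first-order conditions are
$$\hat a=\frac{Y\hat b}{\hat\theta}+\frac{\hat\beta_u\hat e}{\varrho\sigma^2\hat\theta^2},\qquad\hat b=\frac{Y^\top\hat a}{\hat\theta}+\frac{\hat\beta_v\hat e}{\varrho\sigma^2\hat\theta^2}.$$
Project them off $a^{ts}$ and $b^{ts}$, respectively. On these complements $Y/\hat\theta$ has norm $o_P(1)$. Thus
$$\hat a=a^{ts}+\frac{\kappa\beta_u}{\varrho\sigma}g+o_P(\kappa),\qquad\hat b=b^{ts}+\frac{\kappa\beta_v}{\varrho\sigma}g+o_P(\kappa).$$

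In rank one, $\dot a(W)=\sqrt\kappa(I-aa^\top)Wb$ and $\dot b(W)=\sqrt\kappa(I-bb^\top)W^\top a$, and these are independent. Therefore
$$\langle a^{ts},a\rangle=1-\tfrac12\|a^{ts}-a\|^2=1-\kappa/2+o_P(\kappa),\qquad\langle a^{ts}-a,b^{ts}-b\rangle=o_P(\kappa).$$
By the mean and covariance bounds in the preceding proof, $(\bar X,b,g)^\top a^{ts}$ and $(\bar X,a,g)^\top b^{ts}$ are $O_P(n^{-1/2})$.

Up to errors $o_P(\kappa)+O_P(n^{-1/2})$, the Gram matrix of $(\bar X,\hat a,\hat b)$ is therefore the identity, and $\langle\hat a,z\rangle=\beta_u(1-\kappa/2+\kappa/\varrho)$. The least squares formula gives the result. ∎

### Proof of Theorem 3

**(1) Upper bound.** By homogeneity, $\hat\beta^{mom}$ is a fixed function of
$$(\hat\mu_\emptyset,\ \sqrt\kappa\,\hat\mu_1,\ \kappa\hat\mu_{12},\ \kappa\hat\mu_{21},\ \kappa\hat\mu_{11}).$$
This function returns $\beta$ at the population values and is smooth near their limit. By (S6), the first two arguments have errors $o_P(\kappa/\sqrt n)$.

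For $|w|=2$, expanding $Y=S+W$ gives
$$\hat\mu_w-\mu_w=Z^\top P_w(W)Z+O_P(\theta_1/\sqrt n),$$
and $\theta_1\to0$. Condition on $Z$, and rotate so that its first $p+1$ rows form $(Z^\top Z)^{1/2}$ and the others vanish. The matrix $Z^\top Z$ converges.

Up to $O_P(1/n)$, the upper-left $(p+1)\times(p+1)$ blocks of $WW^\top-I$, $W^\top W-I$ and $W^2$ are jointly an average of i.i.d. centered vectors with finite variance. The central limit theorem and the delta method, which applies because $\kappa/\sqrt n\to0$, prove part 1.

**(2) Lower bound.** Fix a unit vector $b\perp X$, and draw $\xi\sim N(0,I/n)$ on the orthogonal complement of $(X,b)$. Put $s=\kappa_n^{-1/2}$ and $\varepsilon=c_0\min\{1,\kappa_n/\sqrt n\}$, with $c_0$ small. For $t\in\{1,1+\varepsilon\}$, let
$$Y=ts\,\xi b^\top+W,\qquad z=\xi/t+b+(2-t^{-2})^{1/2}g .$$
Whp this model belongs to the stated class, with $\beta_u=\|\xi\|/t=1/t+O_P(n^{-1/2})$.

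In that complement, the coordinate pairs of $\sqrt n(Yb,z)$ are i.i.d. centered normal with covariance
$$\begin{pmatrix}1+t^2s^2&s\\s&2\end{pmatrix}.$$
The rest of the data is independent of these pairs. It depends on $t$ only through the variance of the other $p+1$ coordinates of $z$. The Kullback–Leibler divergence between the two laws is therefore $O\{(ns^4+1)\varepsilon^2\}=O(c_0^2)$.

For small $c_0$, their total variation distance is at most $1/4$. Every test between them then errs with probability at least $3/8$ under one of the two laws. The values of $1/t$ differ by $\varepsilon/(1+\varepsilon)$, and $\varepsilon\gg n^{-1/2}$. So under one of the two laws, any estimator misses $\beta_u$ by at least $\varepsilon/4$ with probability at least $3/8-o(1)$. This proves part 2. ∎
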